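# A Sharp Width Threshold for Out-of-Distribution Generalization in Trained Quadratic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wider networks and ensembles often generalize better out of distribution (OOD), even after the in-distribution (ID) error has stopped improving. Precise explanations of this effect concern random feature models, whose hidden layer is frozen. We solve a model in which the features are learned. A quadratic network of width $m$ is trained to convergence by gradient flow, on data with $p$ features that each determine the label. One neuron suffices for zero excess ID risk, but the OOD risk has a phase transition at width $m^*=p/(2\log p)$.

For every test distribution and every target, an average of $K$ independently trained networks has expected risk
$$\mathcal B+\big[(1-m/m^*)_++o(1)\big]\,\mathcal V/K,$$
where $\mathcal B$ and $\mathcal V$ do not depend on $m$ or $K$. We also identify what the network learns. Far below $m^*$, it puts almost all of its weight on one random feature. At width $\alpha m^*$ with $0<\alpha<1$, its feature weights converge to the Poisson–Dirichlet law $\mathrm{PD}(\alpha,0)$. For $\alpha>1$, it uses a polynomial number of features, and we compute the exponent.

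## 1 Introduction

Two networks that agree on the training distribution can behave very differently once that distribution shifts. Larger networks and ensembles tend to do better, and Hao, Lin, Zou and Zhang (2024) asked why. They studied ridgeless ReLU random features under an additive shift independent of the input. Their OOD bounds contain a term of order $p/m$, which widening and ensembling both reduce.

For networks that learn their features, a leading explanation is *feature diversification*: a predictor that spreads its weight over many redundant features is harder to disturb (Lin et al., 2024). This leaves a basic question open. **How many of the available features does training pick up, and how does that number depend on the width?** Counting parameters cannot answer it, because a wide network can fit the data with one feature or with many. One has to determine which global minimum the dynamics selects.

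We do this for the network $f_W(x)=\|W^Tx\|^2$, $W\in\mathbb R^{p\times m}$, on data in which each of $x_1^2,\dots,x_p^2$ predicts the label perfectly. We prove the following.

- **An exact width law.** Under any shift, the part of the expected risk that depends on width is proportional to $(1-2m\log p/p)_++o(1)$.
- **The law of the learned features.** Below the threshold, a few random features carry almost all the weight. The OOD loss can therefore fluctuate between seeds although the width tends to infinity. Above the threshold, the weight spreads over polynomially many features.

These results differ from the random feature picture in two ways.

- The benefit of width is not a gradual $1/m$ decay. Widths $1$ and $p^{0.99}$ have asymptotically the same OOD risk, and the whole leading-order gain occurs at widths of order $p/\log p$.
- The risk is not a function of the total size $mK$. Ensembling helps immediately, whereas width helps only near the threshold.

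Section 2 discusses earlier work, and Section 3 defines the model. Section 4 states the theorems, Section 5 explains the method, and Section 6 concludes. The appendices contain complete proofs.

## 2 Related Work

### 2.1 Learning Theory

**Quadratic networks.** Sarao Mannelli et al. (2020) and Martin et al. (2026) study how width affects gradient flow on quadratic networks in Gaussian teacher–student problems. There the population risk identifies the teacher. Our population risk has a continuum of minimizing functions, and the question is which one is selected. Our first lemma adapts the Riccati structure of Oja's flow (Yan et al., 1994) to a driving matrix that depends on the solution.

**Model ensemble.** For ridge-optimized random features, Ruben et al. (2025) use deterministic equivalents to show that one large model beats an ensemble of the same total size. They also show that over-parameterized ensembles depend, to leading order, only on $mK$. Allen-Zhu and Li (2023) prove that, on multi-view data, a network learns the views favored by its initialization, while an ensemble collects more of them. We owe to them the picture of a lottery among features. They do not give a law for its dependence on width.

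**Condensation.** The limit law we find is that of the Gibbs weights in the random energy model (Derrida, 1981; Ruelle, 1987). Here it is produced by a deterministic gradient flow, with width in the role of temperature.

### 2.2 Generalization Under Non-IID Distributions

**Frozen features.** Besides Hao et al. (2024), Tripuraneni et al. (2021) compute the limiting risk of random feature regression under covariate shift and show that over-parameterization helps.

**Learned features.** Lin et al. (2024) analyze diversification when each model's features are prescribed. Zhang and Bottou (2023) find experimentally that separately trained networks transfer better than a jointly trained network of equal size. Yang et al. (2025) attribute this to a bias toward sparse representations. D'Amour et al. (2022) document OOD variation between seeds. To our knowledge, no earlier work derives an exact OOD width law, or the limiting distribution of feature weights, for a nonlinear network trained to convergence.

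## 3 Preliminary and Settings

**Notation.** We write $L=\log p$, $\operatorname{logit}u=\log\frac u{1-u}$ and $\{X,Y\}=XY+YX$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. Products and powers of vectors are entrywise, and $\chi_B$ is $\chi$ with its entries outside $B$ set to zero. We put $\operatorname{av}(f)=p^{-1}\sum_jf_j$ and $\|f\|_{\rm av}^2=\operatorname{av}(f^2)$. Limits are as $p\to\infty$, and "whp" means with probability tending to one.

### 3.1 Data Settings

The training distribution is
$$x=r\varepsilon,\qquad y=r^2+\text{noise}.$$
Here $\varepsilon$ is uniform on $\{\pm1\}^p$, and $r$ is an independent amplitude with $\mathbb Er^2=1$ and $\mathbb Er^4<\infty$. The noise is independent, centered and square integrable. Thus every feature $x_j^2$ equals the clean label.

### 3.2 Model and Training

The network $f_W(x)=\|W^Tx\|^2$ is fully connected, with $m$ quadratic neurons and unit output weights. With $M=WW^T$, its excess ID risk is
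$$\mathcal L_{\rm id}(W)=\mathbb E(f_W(x)-r^2)^2=\mathbb Er^4\Big[(\operatorname{tr}M-1)^2+2\sum_{i\ne j}M_{ij}^2\Big].\tag{1}$$
We run gradient flow on (1) from an orthogonal initialization: $W(0)$ is any positive multiple of a Haar-distributed $U\in\mathbb R^{p\times m}$ with $U^TU=I$.

The global minimizers compute
$$f(x)=\sum_jq_jx_j^2,$$
where $q$ is any probability vector with at most $m$ nonzero entries. We call $q$ the *feature weights*. A run *succeeds* if $M$ converges to such a matrix $\operatorname{diag}(q)$.

### 3.3 Distributional Shift and Model Ensemble

Let $\mathcal Q$ be any test distribution with finite fourth moments, and let $f_\star\in L^2(\mathcal Q)$ be any target. Both may depend on $p$, but not on the initialization. Set
$$\mathcal L_{\rm ood}(f)=\mathbb E_{\mathcal Q}(f-f_\star)^2.$$
The ensemble $f_{m,K}$ averages $K$ independent runs of width $m$. A run that does not succeed is redrawn. By Theorem 1, this has probability $o(1)$ per run.

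## 4 Main Results

Throughout, $m^*=p/(2\log p)$.

**Assumption 1 (width).** For some fixed $\kappa>0$, we have $1\le m\le(1-\kappa)p$.

For $0<\alpha<1$, the law $\mathrm{PD}(\alpha,0)$ is that of the numbers $e^{\eta_k/\alpha}/\sum_le^{\eta_l/\alpha}$. Here $\eta_1>\eta_2>\cdots$ are the points of a Poisson process with intensity $e^{-\eta}d\eta$.

**Theorem 1 (learned features).** *Suppose Assumption 1 holds and $m/m^*\to\alpha\in[0,\infty]$. Then the run succeeds whp, and:*

1. *If $\alpha=0$, then $\max_jq_j\to1$ in probability.*
2. *If $0<\alpha<1$, the decreasing rearrangement of $q$ converges in law in $\ell^1$ to $\mathrm{PD}(\alpha,0)$.*
3. *If $\alpha\ge1$, then $\max_jq_j\to0$ in probability. If also $\alpha<\infty$, the effective number of features is $\|q\|^{-2}=p^{e(\alpha)+o_p(1)}$, where*
$$e(\alpha)=\begin{cases}2-2(1+\log\alpha)/\alpha,&1\le\alpha\le2,\\[2pt]1-(2\log2)/\alpha,&\alpha\ge2.\end{cases}$$

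To state the risk law, let $\bar f(x)=\|x\|^2/p$ and
$$\mathcal B=\mathbb E_{\mathcal Q}(\bar f-f_\star)^2,\qquad \mathcal V=\mathbb E_{\mathcal Q}\,\frac1p\sum_j\big(x_j^2-\bar f(x)\big)^2.$$
Thus $\mathcal V$ measures how much the features disagree at test time. It vanishes on the training distribution.

**Theorem 2 (OOD risk).** *There are numbers $\rho_{p,m}$ such that, for all $\mathcal Q$, $f_\star$ and $K$,*
$$\mathbb E\,\mathcal L_{\rm ood}(f_{m,K})=\mathcal B+\frac{\rho_{p,m}}K\,\mathcal V.$$
*Uniformly over the widths in Assumption 1,*
$$\rho_{p,m}=\Big(1-\frac{2m\log p}{p}\Big)_++o(1).$$

Next we specialize to an independent additive shift, the type considered by Hao et al. (2024).

**Corollary 3 (natural shift).** *Let $f_\star=\bar f$, and test on $x+\delta$ with independent $\delta\sim\mathcal N(0,\beta I)$. For a single network in the setting of Theorem 1, put $Y=\mathcal L_{\rm ood}(f)/(4\beta+2\beta^2)$. If $\alpha<1$, then $Y$ converges in law to a variable with mean $1-\alpha$ and variance $\alpha(1-\alpha)/3$. If $1\le\alpha<\infty$, then $Y=p^{-e(\alpha)+o_p(1)}$.*

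**Remark 1.** The threshold is not a limit on capacity. Suppose $1\ll m\ll m^*$. An ensemble of $m$ single neurons is itself a width-$m$ global minimizer, and its risk above $\mathcal B$ is $\mathcal V/m$. Training the same $m$ neurons jointly leaves $(1-o(1))\mathcal V$.

**Remark 2.** The weights $q$ do not depend on the scale of the initialization. Weight decay only rescales the limit, provided it is small enough for the limit to be nonzero (Appendix C). By rotation invariance, the features may lie along any unknown orthonormal frame. Finally, (1) uses only four-wise independence of the signs. The theorems therefore also hold for a finite noiseless training set with $r=1$ whose sign patterns form a four-wise independent design.

## 5 Overview of Proof Technique

### 5.1 Technical Lemmas

The following three lemmas are deterministic and are proved in Appendix C.

Let $\mathcal U$ be the column space of $U$. For $z\in(0,\infty)^p$, let $P(z)$ be the orthogonal projection onto $\operatorname{diag}(z)^{1/2}\mathcal U$, and let $\ell_i=P_{ii}$ be its leverage scores. Consider
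$$\dot z_i=z_i/\tau_i,\qquad\dot\tau_i=1-\ell_i(z),\qquad z_i(0)=\tau_i(0)=1.\tag{2}$$
The clock $\tau_i$ runs until feature $i$ has acquired a hidden direction of its own, that is, until $\ell_i\approx1$.

**Lemma 1 (exact reduction).** *If some $\tau_i(\infty)$ is finite, the run succeeds and $q_i\propto1/\tau_i(\infty)$.*

Put $R=\operatorname{diag}(1/\tau_i)$, $\bar P=I-P$ and $H=R^{1/2}\bar PR^{1/2}$. Note that $\|H\|=\|\bar PR\bar P\|$.

**Lemma 2 (locking).** *Suppose that at time $t$ we have $\|H\|\le1/(4\tau_i)$ and $1-\ell_i<1/4$. Then $\tau_i(\infty)\le[1+4(1-\ell_i(t))]\,\tau_i(t)$.*

Let $\Pi=UU^T$ and $\lambda_i=\Pi_{ii}$. Let $\Pi^{(i)}$ project onto $\mathcal U_i=\mathcal U\cap e_i^\perp$. The unit vector
$$\omega_i=(\Pi e_i-\lambda_ie_i)/\sqrt{\lambda_i(1-\lambda_i)}$$
is orthogonal to $e_i$ and to $\mathcal U_i$.

**Lemma 3 (cavity formula).** *With $\mu_i(z)=\min_{\chi\in\mathcal U_i}\sum_jz_j(\omega_{ij}+\chi_j)^2$,*
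$$\operatorname{logit}\ell_i=\operatorname{logit}\lambda_i+\log z_i-\log\mu_i(z).$$

### 5.2 Proof Sketch for Theorem 1

Suppose $m$ is at least a small power of $p$. Smaller widths have a separate, shorter proof.

**Step 1: a common field.** By Lemma 3, the features interact only through the numbers $\mu_i$. We show that these stay nearly equal, even after many $z_j$ have become enormous.

**Step 2: escape from a saddle.** Each feature then follows the same planar system, started near a saddle with unstable exponent $\nu\approx m/p$. Its initial displacement is proportional to a nearly Gaussian variable $g_i$. The escape times give $q_i\propto g_i^{1/\nu}$ for the leading features.

**Step 3: extreme values.** The largest $g_i$ have the form $g_*+\eta_i/g_*$, with $g_*^2\sim2\log p$ and Poisson points $\eta_i$. Hence $q_i\propto e^{\eta_i/\alpha}$, where $\alpha=\nu g_*^2\approx m/m^*$. These weights are summable exactly when $\alpha<1$.

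## 6 Conclusion

In this model, width improves OOD generalization by making the race between features closer. Below $p/(2\log p)$ neurons, a few winners take almost all the weight. Above that width, the weight is widely shared.

The proof uses quadratic neurons, fixed output weights, orthogonal initialization and equally predictive features. It does not cover ReLU networks, i.i.d. finite samples, or widths $m<p$ with $m/p\to1$. At $m=p$, the weights are exactly uniform. Whether the Poisson–Dirichlet phase persists for other activations is open.

## Appendix A. Proof for Theorem 1

We may assume that $\kappa$ is smaller than any given absolute constant. Constants $c,C>0$ may depend on $\kappa$. Sections A.1–A.6 treat $m\ge p^\kappa$, and Section A.7 treats $m\le p^\kappa$. Facts (F1)–(F5) are stated in Appendix D.

### A.1 Change of variables

Let $\gamma=m/p$, and let $\nu>0$ solve $\nu(1+\nu)=\gamma/(1-\gamma)$. Then $\nu\asymp\gamma$, and $\nu\sim\gamma$ if $\gamma\to0$. Define the *seeds*
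$$g_i=\frac{\operatorname{logit}\lambda_i-\operatorname{logit}\gamma}{\sigma_0},\qquad\sigma_0^2=\frac2{m(1-\gamma)}.$$
Define $g_*$ by $pe^{-g_*^2/2}=\sqrt{2\pi}\,g_*$, so that $g_*^2\sim2L$. Put $\eta_i=g_*(g_i-g_*)$ and $\Delta_{ij}=\omega_{ij}^2-1/p$. Note that $\Delta\mathbf 1=0$.

The next lemma, proved in Appendix C, contains all the probability needed for these widths.

**Lemma 4.**

*(a) For fixed $k$ and $n$, the seeds $g_1,\dots,g_k$ can be coupled to independent standard normals with error at most $p^{-c}$, outside an event of probability $O(p^{-n})$.*

*(b) The points $\eta_i$ converge to a Poisson process of intensity $e^{-\eta}d\eta$, and $\mathbb E\#\{i:\eta_i>-u\}\le Ce^u$ for $u\ge0$. For fixed $0<u<1$, $\#\{i:g_i\ge\sqrt u\,g_*\}=p^{1-u+o_p(1)}$. Whp, $\max|g_i|\sim g_*$, $\operatorname{av}(g^2)=1+O(p^{-c})$ and $\operatorname{av}(g^8)\le C$.*

*(c) Whp, $\omega_{ij}^2\le CL/p$ and $\sum_j\omega_{ij}^4\le C/p$ for all indices. Also, every principal submatrix of $\Pi$ of size at most $2m/L^{50}$ has its spectrum in $\gamma(1\pm C/L)$.*

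*(d) Whp, $\|\Delta g\|_\infty$, $\|\Delta g^2\|_\infty$ and $\|\Delta\|$ are at most $p^{-c}$. Also, $\max_i\|\Pi^{(i)}(g\omega_i)\|^2\le C\gamma+p^{-c}$.*

Use the time $s=\log(1+(1-\gamma)t)$, and denote its derivative by a prime. Set
$$\hat z_i=z_ie^{-s/(1-\gamma)},\quad v_i=\sigma_0g_i+\log\hat z_i,\quad a_i=1-e^{-s}\tau_i,\quad d_i=\log\mu_i(\hat z).$$
By (2) and Lemma 3, the pair $(v_i,a_i)$ solves
$$v'=F(a),\qquad a'=\phi(v-d)-a,\qquad v(0)=\sigma_0g,\quad a(0)=0\tag{3}$$
with $g=g_i$ and $d=d_i$. Here
$$F(a)=\frac a{(1-\gamma)(1-a)},\qquad\phi(v)=\frac{\gamma(e^v-1)}{1+\gamma(e^v-1)},$$
and $\phi(v_i-d_i)=(\ell_i-\gamma)/(1-\gamma)$. Hence $-C\le a_i<1$, and $\sum_ia_i=0$ because $\sum_i\ell_i=m$. Both $F$ and $\phi$ are increasing, so the comparison principle (F4) applies.

Define
$$\sigma(s)=\frac{1+\nu}{1+2\nu}\,\sigma_0e^{\nu s},\qquad\epsilon=\gamma+L^{-1/5}.$$
We solve (3) only while $\sigma\le L^{-0.4}$. In this range $\nu s\le L$.

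After passing to a subsequence, one of two cases holds.

- **Case A:** $m\le p/L^2$. Put $\bar g=(1-\kappa/8)g_*$ and $\vartheta=1-\kappa/16$.
- **Case B:** $m>p/L^2$. Put $\bar g=L^{0.49}$ and $\vartheta=c_0$, a small constant fixed below.

Define the horizon $S$ by $\bar g\,\sigma(S)=\vartheta$. Then $\sigma(S)\le L^{-0.49}$.

By Lemma 4(a), the expected size of $B_0=\{j:|g_j|>\bar g\}$ is at most $p^{\kappa/4+o(1)}$ in Case A and $pe^{-L^{0.97}}$ in Case B. Thus $|B_0|\le m/L^{50}$ whp. We work on this event and on those of Lemma 4.

### A.2 One feature in a weak field

Write $a=\nu(1-\gamma)b$, and set
$$\sigma^v=\sigma\Big(1+\frac{\nu}{1+\nu}e^{-(1+2\nu)s}\Big),\qquad\sigma^b=\sigma\big(1-e^{-(1+2\nu)s}\big),\qquad k_1=\sigma^v-\sigma_0.$$
Thus $k_1=\sigma+O(\sigma_0)$. The positive operator
$$\mathcal Kf(s)=\int_0^s\big(\nu e^{\nu(s-u)}+e^{-(s-u)}\big)f(u)\,du$$
satisfies $\mathcal K\sigma\le CL\sigma$, and $\mathcal K\sigma^k\le C\sigma^k$ for $k\ge3/2$.

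**Lemma 5.** *Consider (3) with a continuous field $|d|\le D_0:=\sigma/L^2+\sigma^{3/2}$. While $|g|\sigma\le\vartheta$,*
$$|v|+|b|\le C(1+|g|)\sigma,\tag{4}$$
$$|v-g\sigma^v|+|b-g\sigma^b|\le C(g^2\sigma^2+\sigma/L+\sigma^{3/2}),\tag{5}$$
$$e^{v-\sigma_0g}=1+k_1g+k_2g^2+\mathcal Rd+O\big((1+|g|^3)\epsilon\sigma^2\big).\tag{6}$$
*The function $k_2=O(\sigma^2)$ and the linear operator $\mathcal R$ do not depend on $g$ or $d$, and $|\mathcal Rf|\le C\mathcal K|f|$.*

*In Case A, for each fixed $C_1$, we also have*
$$1-e^{-v}=g\sigma+o(1)\tag{7}$$
*until $|v|$ reaches $C_1$ or $|g|\sigma$ reaches $2$.*

*Proof.* As long as $v$ is bounded and $a\le1/2$, system (3) reads
$$v'=\nu b+\nu f_1,\qquad b'=(1+\nu)v-b+f_2,$$
where $f_1=O(\gamma b^2)$ and
$$f_2=(1+\nu)(v^2/2-d)+O(\gamma v^2+|v|^3+|dv|+d^2).$$
The linear part has eigenvalues $\nu$ and $-(1+\nu)$. Its solution from $(\sigma_0g,0)$ is $g(\sigma^v,\sigma^b)$, and its solution from $(0,1)$ is $O(\nu e^{\nu s}+e^{-s})$. By variation of constants, the left side of (5) is at most
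$$C\mathcal K(|f_1|+|f_2|)\le C\mathcal K(D_0+v^2+b^2).$$
We have $\mathcal KD_0\le C(\sigma/L+\sigma^{3/2})$. A continuity argument now gives (4) and (5) for $|g|\sigma\le c_0$, if $c_0$ is small.

In Case A, let $\zeta=1-(1-a)e^{-v}$. Direct differentiation gives
$$\zeta'=e^{-v}\Big(\phi(v-d)+\frac{\gamma a}{1-\gamma}\Big).$$
While $|v|\le C_1$, we have $b=O(1)$ and $a=O(\gamma)$, so $\zeta'=\nu\zeta+o(\nu)$.

Fix a small $\iota>0$. While $|g|\sigma\le\iota$, estimate (5) gives $\zeta=g\sigma+O(\iota^2)+o(1)$. Integrating from there gives $\zeta=g\sigma+O(\iota)+o(1)$ while $|g|\sigma\le2$. Letting $\iota\to0$ proves (7). In particular, $v$ and $b$ stay bounded for $|g|\sigma\le\vartheta<1$. This extends (4) and (5) to that range.

Finally, the right side of (5) is at most $C(1+g^2)L^{-1/5}\sigma$. So, up to errors $O((1+|g|^3)\epsilon\sigma^2)$,
$$f_1=0,\qquad f_2=(1+\nu)\big(\tfrac12(g\sigma^v)^2-d\big),\qquad(v-\sigma_0g)^2=k_1^2g^2.\tag{8}$$
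Apply variation of constants again and expand the exponential to second order. This gives (6). ∎

### A.3 All features see the same field

**Lemma 6.** *For all $i$ and $s\le S$, we have $|d_i-\sigma^2/2|\le C(\epsilon\sigma^2+L^{-9}\sigma)$.*

*Proof.* The claimed bound implies $|d_i|\le D_0/2$, and $d_i(0)=0$. By continuity, it suffices to prove it at a time $s$ up to which all $|d_i|\le D_0$.

Let $B=\emptyset$ if $\sigma(s)\le1/L$, and let $B=B_0$ otherwise. Lemma 5 applies on $[0,s]$ to every $j\notin B$. Let $z^\circ$ equal $\hat z$ outside $B$ and $1$ on $B$, so that $c\le z^\circ\le C$. Put $\mathcal E=\epsilon\sigma^2+L^{-10}\sigma$. If $B\neq\emptyset$, then $\mathcal E\ge L^{-11}$.

*Step 1: the coordinates in $B$ have little effect.* We claim that
$$\mu_i(\hat z)=\sum_j\omega_{ij}^2z_j^\circ+O(\mathcal E).\tag{9}$$
Write $\omega=\omega_i$. Lemma 4(c) gives $\|\omega_B\|^2\le C\gamma L^{-49}$.

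For the upper bound, let $B'=B\cup\{i\}$ and $\chi=-\Pi_{\cdot B'}\Pi_{B'B'}^{-1}\omega|_{B'}$. Then $\chi\in\mathcal U_i$, the vector $\omega+\chi$ vanishes on $B$, and $\|\chi\|^2\le2\|\omega_B\|^2/\gamma$. Using this $\chi$ in the definition of $\mu_i$ proves the upper bound.

For the lower bound, every $\chi\in\mathcal U_i$ satisfies $\chi\perp\omega$. By Lemma 4(c), it also satisfies $\|\chi_{B^c}\|^2\ge c\|\chi\|^2$. Discard the coordinates in $B$ and minimize the resulting quadratic lower bound:
$$\mu_i(\hat z)\ge\sum_{j\notin B}z_j^\circ\omega_j^2-C\big\|\Pi^{(i)}\big((z^\circ-1)\omega-\omega_B\big)\big\|^2.$$
Outside $B$, we have $z^\circ_j-1=k_1g_j+O((1+g_j^2)L^{-1/5}\sigma)$. Cauchy–Schwarz gives $\sum_j\omega_j^2(1+g_j^2)^2\le C$, and $\|(g\omega)_B\|^2\le CL^{-48}$. By Lemma 4(d), the last squared norm in the display is therefore $O(\mathcal E)$. This proves (9).

*Step 2: the average.* For $j\notin B$, we have $(\log\hat z_j)'=(a_j+O(a_j^2))/(1-\gamma)$. Since $\sum_ja_j=0$, estimate (4) gives
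$$|\operatorname{av}(\log z^\circ)|\le C\int_0^s\big(\nu^2\sigma^2+|B|/p\big)\le C\mathcal E.$$
By (8) and Lemma 4(b), $\operatorname{av}(z^\circ)=1+\sigma^2/2+O(\mathcal E)$. Also $\mu_i=1+d_i+O(D_0^2)$. Thus (9) becomes
$$d_i=\sigma^2/2+(\Delta z^\circ)_i+O(\mathcal E).\tag{10}$$

*Step 3: from mean square to uniform control.* We have $\|z^\circ-\mathbf 1\|_{\rm av}\le C\sigma$ and $\|\Delta\|\le p^{-c}$. So (10) gives $\|d-\frac12\sigma^2\mathbf 1\|_{\rm av}\le C\mathcal E$, and the same holds at all earlier times. Insert this into (6) and use Minkowski's inequality. For a scalar $k_0$,
$$\|z^\circ-k_0\mathbf 1-k_1g-k_2g^2\|_{\rm av}\le C(\mathcal E+\mathcal K\mathcal E)\le C(\epsilon\sigma^2+L^{-9}\sigma).$$
The coordinates in $B$ contribute only $CL\sigma\sqrt{|B|/p}$ here.

Lemma 4(c) gives $\|\Delta f\|_\infty\le C\|f\|_{\rm av}$ for every $f$, and Lemma 4(d) controls $\Delta g$ and $\Delta g^2$. Hence $\|\Delta z^\circ\|_\infty\le C(\epsilon\sigma^2+L^{-9}\sigma)$. Now apply (10). ∎

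### A.4 A reference trajectory

Solve (3) with $g=g_*$ and $d=\sigma^2/2$. Put $V=v-\sigma^2/2$ and $A=a$, so that
$$V'=F(A)-\nu\sigma^2,\qquad A'=\phi(V)-A.$$
Let $\mathcal T(s)=e^s(1-A(s))$ be the corresponding clock.

**Lemma 7.**

*(a) We have $A'\ge0$, and $V'\ge c\nu\min(g_*\sigma,1)$ for $s\ge1$.*

*(b) $A$ reaches $3/4$ at a time $s_*$ with $c_0\le g_*\sigma(s_*)\le C$. In Case A, $g_*\sigma(s_*)\to1$.*

*(c) For $s\ge s_*$, we have $\gamma e^{V}\ge e^{2(s-s_*)}$ and $0\le(\log\mathcal T)'\le4e^{-(s-s_*)}$.*

*Proof.* (a) We use the identity $(e^sA')'=e^s\phi'(V)V'$. On $[0,1]$, estimate (5) gives $V>0$, so $A\ge0$ and $V'\ge-\nu\sigma^2$. Since $A'(0)\ge c\gamma g_*\sigma_0$, it follows that $A'>0$ there.

For $s\ge1$ and $g_*\sigma\le c_0$, estimate (5) gives $b\ge g_*\sigma/2$ if $c_0$ is small. This fixes $c_0$ and yields $V'\ge\nu g_*\sigma/3$. Afterwards, as long as $V'>0$, the identity shows that $A$ keeps increasing. Hence $V'\ge\nu c_0/2-\nu\sigma^2\ge\nu c_0/3$, and this bound persists.

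(b) By (a), $V$ reaches $1$ within time $C/\nu$ after $g_*\sigma=c_0$. One time unit after $V$ reaches an integer $k\ge1$, we have $A\ge\phi(k)/2$, and so $V'\ge\phi(k)/3$. The passage from $k$ to $k+1$ therefore takes time at most
$$1+3/\phi(k)\le4+Ce^{-k}/\gamma.$$
Once $V\ge\log(20/\gamma)$, we have $\phi(V)\ge0.9$, and $A\ge3/4$ two time units later. So the time from $V=k$ to $s_*$ is at most
$$C\big(e^{-k}+\gamma\log(20/\gamma)\big)/\nu.$$
Taking $k=1$ gives the upper bound, and (4) gives the lower bound. In Case A, (7) shows that $V$ reaches $k$ when $g_*\sigma=1-e^{-k}+o(1)$. Now let $k\to\infty$.

(c) At $s_*$ we have $\phi(V)\ge3/4$, so $\gamma e^V\ge3$. After $s_*$ we have $V'\ge2$. Finally,
$$0\le\mathcal T'=e^s(1-\phi(V))\le e^s/(\gamma e^V),\qquad\mathcal T(s_*)=e^{s_*}/4.$$
These give both claims. ∎

Set $\Lambda=S-s_*$ and $T=\mathcal T(S)$. In Case A, $\nu\Lambda$ tends to a positive constant. In Case B, $\nu\Lambda\sim0.01\log L$. Thus
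$$\Lambda\to\infty,\qquad\nu\Lambda\ge c,\qquad\Lambda/L\to\infty\ \text{ if }\nu L=O(1).\tag{11}$$
Let $\hat g=g_*e^{-\nu\Lambda/2}$ and $J=\{i:g_i\ge\hat g\}$. Since $\vartheta\le g_*\sigma(s_*)$, we have $\hat g\ge\bar g\ge L^{0.49}$.

### A.5 The final clock values

Write $\tau_i^S$ for the value of $\tau_i$ at $s=S$. For $i\in J$, put $\varrho_i=\log(g_i/g_*)$.

**Lemma 8.** *The following hold uniformly in $i$.*

*(a) For $i\in J$,*
$$\log(T/\tau_i^S)=(1+o(1))\frac{\varrho_i}\nu+o\Big(1+\frac1{\nu L}\Big).$$

*(b) For $i\notin J$, we have $\tau_i^S\ge Te^{\Lambda/2-o(\Lambda)}$.*

*(c) If $g_i\ge g_*e^{-\nu\Lambda/4}$, then $\tau_i(\infty)=(1+o(1))\tau_i^S$.*

*Proof.* Consider (3) with $d=d_i$ and any seed $g\in[\hat g,2g_*]$. Put $\varrho=\log(g/g_*)$, and define $s_0$ by $\sigma(s_0)=L^{-2}$. On $[s_0,S]$, Lemma 6 gives $|d-\sigma^2/2|\le D:=C\epsilon\sigma^2$.

We trap the solution between two time changes of the reference. For a large constant $C_2$, let
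$$h=L^{-1.4}+C_2(\epsilon+|\varrho|)(\sigma/g+\sigma^2),\qquad\theta_\pm=s+(\varrho\pm h)/\nu,$$
$$v_\pm=V(\theta_\pm)+\sigma^2/2\mp D,\qquad a_\pm=A(\theta_\pm).$$
Since $\sigma/g+\sigma^2\le2L^{-0.98}$, we have
$$h=o(1),\qquad h\le\epsilon+|\varrho|,\qquad h=o(1/L+\nu+|\varrho|).\tag{12}$$
Also $L^{-3}\le\sigma(\theta_\pm)\le L^{-0.4}$, so Lemma 7 applies at $\theta_\pm$.

*Differential inequalities.* We have $\theta_+'\ge1$, $A'\ge0$ and $v_+-d\le V(\theta_+)$. Hence $a_+'\ge\phi(v_+-d)-a_+$. Next,
$$v_+'-F(a_+)=\frac{h'}\nu V'(\theta_+)-\nu\big(\sigma(\theta_+)^2-\sigma^2\big)-D'.$$
Lemma 7(a) gives $V'(\theta_\pm)\ge c\nu\min(g\sigma,1)$. So the first term is at least $cC_2\nu(\epsilon+|\varrho|)\sigma^2$. The other two have absolute value at most $C\nu(\epsilon+|\varrho|)\sigma^2$, with $C$ independent of $C_2$. For large $C_2$, the pair $(v_+,a_+)$ is therefore a supersolution. Reversing the inequalities shows that $(v_-,a_-)$ is a subsolution.

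*Initial ordering.* By (5), at time $s_0$ both $v$ and $b$ equal $g\sigma(1+O(L^{-1.49}))$. Applied to the reference, (5) shows that the corresponding barrier values are $g\sigma e^{\pm h}(1+O(L^{-1.49}))$. Since $h\ge L^{-1.4}$, the barriers enclose the solution at $s_0$. By (F4), they enclose it until $S$.

*Parts (a) and (b).* By (11) and (12), $\theta_\pm(S)\ge s_*+\Lambda/3$. Lemma 7(c) gives $\mathcal T(\theta_\pm(S))=(1+o(1))T$. Therefore
$$e^S(1-a(S))=T\exp\Big(-\frac{\varrho+O(h(S))}\nu+o(1)\Big),\qquad\gamma e^{v(S)}\ge e^{2\Lambda/3}.\tag{13}$$
Taking $g=g_i$ and using (12) proves (a). For $i\notin J$, compare with the solution that has the same field $d_i$ and the larger seed $\hat g$. This proves (b).

*Part (c).* The range of $\bar P$ is $\operatorname{diag}(\hat z)^{-1/2}\mathcal U^\perp$. So at time $S$,
$$\|H\|=\max_{0\ne\chi\in\mathcal U^\perp}\frac{\sum_j\chi_j^2/(\hat z_j\tau_j^S)}{\sum_j\chi_j^2/\hat z_j}.$$
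Lemma 4(c) gives $\|\chi_{B_0}\|^2\le(1-\gamma/2)\|\chi\|^2$ on $\mathcal U^\perp$. Since $\hat z_j\le C$ outside $B_0$, the denominator is at least $c\gamma\|\chi\|^2$. Hence
$$\|H\|\le\max_{j\notin J}\frac1{\tau_j^S}+\max_{j\in J}\frac C{\gamma\hat z_j\tau_j^S}\le\frac{e^{-\Lambda/3}}T.$$
The last step uses (b), (13) and $\max_j\varrho_j=o(1)$.

For $i$ as in (c), estimate (13) gives $\tau_i^S\le Te^{\Lambda/4+o(\Lambda)}$ and $1-\ell_i=o(1)$. Lemma 2 completes the proof. ∎

### A.6 Proof for $m\ge p^\kappa$

Let $\alpha_p=\nu g_*^2$, so that $\alpha_p\to\alpha$. Put $w_i=T/\tau_i(\infty)$, and note that $w_i\le T/\tau_i^S$. The feature with the largest seed satisfies Lemma 8(c). By Lemma 1, the run succeeds and $q\propto w$.

For $i\in J$, we have $\varrho_i/\nu\le\eta_i/\alpha_p$. If $\alpha>0$, Lemma 8 gives, for each fixed $u$,
$$w_i=(1+o(1))e^{\eta_i/\alpha}\qquad\text{whenever }|\eta_i|\le u.\tag{14}$$
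If $\alpha<\infty$, then (11) gives $\sum_{i\notin J}w_i\le pe^{-\Lambda/3}=o(\max_iw_i)$.

**The case $\alpha=0$.** Relabel so that $\eta_1>\eta_2>\cdots$. Both $\eta_1$ and $1/(\eta_1-\eta_2)$ are tight. Lemma 8 then gives, whp,
$$w_i/w_1\le\exp\big((\eta_i-\eta_1)/(2\alpha_p)\big)\qquad(i\in J,\ i\ne1).$$
By Lemma 4(b), the sum $\sum_ie^{2(\eta_i-\eta_1)}$ is tight. Since $\alpha_p\to0$, we get $\sum_{i\ne1}w_i/w_1\to0$ in probability.

**The case $0<\alpha<1$.** Fix $\alpha'\in(\alpha,1)$. For $i\in J$ with $\eta_i<0$, Lemma 8(a) gives $w_i\le2e^{\eta_i/\alpha'}$. By Lemma 4(b),
$$\mathbb E\sum_{\eta_i<-u}e^{\eta_i/\alpha'}\le C_{\alpha'}e^{-u(1/\alpha'-1)}.$$
This tends to zero as $u\to\infty$. Together with (14) and Poisson convergence, it shows that the ranked $w_i$ converge in law in $\ell^1$ to the Poisson weights $e^{\eta_k/\alpha}$. Normalizing gives $\mathrm{PD}(\alpha,0)$.

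**The case $\alpha\ge1$.** By Lemma 8, $\max_iw_i$ is tight. For the limiting process, $\sum_ke^{\eta_k/\alpha}=\infty$ almost surely, because $e^{-\eta_k}\sim k$. So (14) gives $\sum_iw_i\to\infty$, and $\max_iq_i\to0$ in probability.

Suppose also that $\alpha<\infty$, and fix $u_0\in(0,1)$. If $g_i=\sqrt u\,g_*$ with $u\ge u_0$, Lemma 8 gives $w_i=p^{(\log u)/\alpha+o(1)}$. Part (c) applies here because $\nu\Lambda\to\infty$. All remaining features have $w_i\le p^{(\log u_0)/\alpha+o(1)}$, which is negligible for small $u_0$.

Apply the counts of Lemma 4(b) on a fine finite grid of values of $u$. For $k=1,2$, this gives
$$\frac1L\log\sum_iw_i^k\to\psi_k:=\max_{0<u\le1}\Big(1-u+\frac k\alpha\log u\Big)$$
in probability. The maximum is attained at $u=\min(k/\alpha,1)$, and $2\psi_1-\psi_2=e(\alpha)$. ∎

### A.7 Proof for $m\le p^\kappa$

In this section constants are absolute, and $\delta=p^{-2\kappa}$. Let $u_j\in\mathbb R^m$ be the rows of $U$, labeled so that $\lambda_1\ge\lambda_2\ge\cdots$.

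*Initial conditions.* Whp, the following hold:

1. $\lambda_1\le C(m+L)/p$ and $\lambda_2\le(1-\delta)\lambda_1$.
2. For all $b\in[0,1/\lambda_1]$, the matrix $\sum_{j\ge2}u_ju_j^T/(1-b\lambda_j)$ has condition number at most $1+p^{-1/3}$.

To see this, write $U=\Xi(\Xi^T\Xi)^{-1/2}$, where $\Xi$ has independent standard Gaussian rows $\xi_j$. By (F2), $\|\Xi^T\Xi/p-I\|\le C\sqrt{mL/p}$ and $\max_j\|\xi_j\|^2\le C(m+L)$ whp. The hazard rate of $\chi_m^2$ is at most $1$ on $[1,\infty)$. So the two largest values of $\|\xi_j\|^2$ differ by at least $1/L$ whp. This proves property 1.

For property 2, replacing $u_j$ by $\xi_j/\sqrt p$ changes the condition number by a factor $1+O(\delta^{-1}\sqrt{mL/p})$. Given the norms, the directions are independent and uniform. The conditional mean of the sum is then a scalar matrix, at least $I/2$. Each summand has norm at most $C(m+L)/(p\delta)$. Hoeffding's inequality, applied entrywise on a polynomially fine grid of $b$, bounds the deviation by
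$$Cm(m+L)\delta^{-1}\sqrt{L/p}=o(p^{-1/3}).$$

*The first feature escapes.* Let $\Gamma=\sum_jz_ju_ju_j^T$, so that $\ell_j=z_ju_j^T\Gamma^{-1}u_j$. By (2), $1/\dot z_j=\tau_j/z_j$ has derivative $-\ell_j/z_j$. Hence
$$0<\frac1{\dot z_j}=1-u_j^T\Big(\int_0^t\Gamma^{-1}\Big)u_j.\tag{15}$$
In particular, $\dot z_j\ge1$ and $\Gamma\succeq(1+t)I$.

Let $b(t)$ and $b(t)+w(t)$ be the integrals of the smallest and largest eigenvalues of $\Gamma^{-1}$. Both $b$ and $w$ are nondecreasing. By (15), $b\lambda_1<1$, so $1-b\lambda_2\ge\delta$.

Let $t_1$ be the first time at which $\lambda_2w=\delta/2$ or $\ell_1=p^{-1/3}$. Until then, for $j\ge2$, we have $\dot z_j\le2/\delta$ and
$$1\le\dot z_j(1-b\lambda_j)\le1+\frac{2\lambda_2w}{1-b\lambda_2}.$$
Also $(1-\ell_1)\Gamma\preceq\sum_{j\ge2}z_ju_ju_j^T\preceq\Gamma$. The time $t_1$ is finite, since otherwise $\Gamma\preceq C\delta^{-1}(1+t)I$ and $b\to\infty$.

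The condition number of a sum of positive definite matrices is at most the largest of their condition numbers. Property 2 therefore gives
$$\frac{dw}{db}=\operatorname{cond}(\Gamma)-1\le C\Big(p^{-1/3}+\frac{\lambda_2w}{1-b\lambda_2}\Big).$$
By Grönwall's inequality, $\lambda_2w\le Cp^{-1/3}\delta^{-C}$. This is $o(\delta)$ for small $\kappa$, so $\ell_1(t_1)=p^{-1/3}$.

*The others stay behind.* Use the time $s=\log(1+t)$. By (15), $1/\dot z_j$ decreases at rate at most $\lambda_2$ in $s$, for $j\geq 2$. So until $p^{0.9}$ units of $s$ after $t_1$, all $j\ge2$ satisfy
$$\dot z_j\le4/\delta,\qquad\ell_j\le4\lambda_2/\delta\le p^{-0.9},\qquad\tau_j\ge(1-p^{-0.9})(1+t).\tag{16}$$

The function $\mu_1$ is increasing and homogeneous of degree one in $(z_j)_{j\ge2}$. Hence $\dot\mu_1/\mu_1\le\max_{j\ge2}1/\tau_j$. With $a=1-\tau_1/(1+t)\ge0$, Lemma 3 yields
$$(\operatorname{logit}\ell_1)'\ge a-2p^{-0.9},\qquad a'=\ell_1-a.$$
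From one unit of $s$ after $t_1$ onward, $a\ge p^{-1/3}/4$ and $\ell_1$ increases. So both $a$ and $\ell_1$ exceed $0.99$ at a time $t_2$ that is $O(p^{1/3}L)$ units of $s$ after $t_1$. At that time,
$$\|H\|\le\max_{j\ge2}\frac1{\tau_j}+\frac{1-\ell_1}{\tau_1}\le\frac1{4\tau_1}.$$
Lemma 2 gives $\tau_1(\infty)\le1+t_2$. In contrast, (16) gives $\tau_j(\infty)\ge(1+t_2)e^{p^{0.8}}$ for $j\ge2$. By Lemma 1, the run succeeds and $q_1\to1$. ∎

## Appendix B. Proof for Theorem 2 and Corollary 3

The initialization, the loss and the success event are invariant under permutations of the features. So, given success, $q$ is exchangeable. Since $\sum_jq_j=1$,
$$\mathbb Eq=\frac{\mathbf 1}p,\qquad\operatorname{Cov}(q)=\frac{\rho_{p,m}}p\Big(I-\frac{\mathbf 1\mathbf 1^T}p\Big),\qquad\rho_{p,m}:=\frac{p\,\mathbb E\|q\|^2-1}{p-1}.$$
At every point $x$, the ensemble therefore has mean $\bar f(x)$ and variance
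$$\frac{\rho_{p,m}}{Kp}\sum_j\big(x_j^2-\bar f(x)\big)^2.$$
Integrating over $\mathcal Q$ gives the risk formula. In particular, $\rho_{p,1}=1$.

If $m/m^*\to\alpha$, then Theorem 1, (F5) and bounded convergence give $\mathbb E\|q\|^2\to(1-\alpha)_+$. Every sequence of widths has a subsequence along which $m/m^*$ converges in $[0,\infty]$. This proves uniformity.

For Corollary 3, the error at $x+\delta$ is
$$\sum_j(q_j-1/p)(2x_j\delta_j+\delta_j^2-\beta).$$
The second factors are centered and uncorrelated, with variance $4\beta+2\beta^2$. Thus $Y=\|q\|^2-1/p$. The claims follow from Theorem 1, (F5) and $e(\alpha)<1$. ∎

## Appendix C. Auxiliary Lemmas

**Proof of Lemma 1.** System (2) has a global solution, since $1\le\tau_i\le1+t$. Differentiating $P=Z^{1/2}U(U^TZU)^{-1}U^TZ^{1/2}$, where $Z=\operatorname{diag}(z)$, gives
$$\dot P=\tfrac12\{R,P\}-PRP.\tag{17}$$
Let $N=R^{1/2}PR^{1/2}$, and write $D_X$ for the diagonal part of a matrix $X$. Then $\dot R=-(R-D_N)R$, and so
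$$\dot N=\tfrac12\{D_N,N\}-N^2,\qquad N(0)=UU^T.\tag{18}$$
In particular, $\dot N_{ii}=-\sum_{j\ne i}N_{ij}^2$. The diagonal entries therefore converge. The squared off-diagonal entries are integrable and Lipschitz, so they tend to zero.

If $\tau_i(\infty)<\infty$, then $\limsup\ell_i=1$, so $N_{ii}=\ell_i/\tau_i\to1/\tau_i(\infty)$. Otherwise $N_{ii}\to0$.

After a constant rescaling of the training time $\mathsf t$, gradient flow on (1) gives
$$\frac{dM}{d\mathsf t}=\tfrac12(1-\operatorname{tr}M)M+\tfrac12\{D_M,M\}-M^2.$$
Its solution is $M=k(\mathsf t)N(t(\mathsf t))$, where
$$\frac{dt}{d\mathsf t}=k,\qquad\frac{dk}{d\mathsf t}=\tfrac12(1-k\operatorname{tr}N)k.$$
Since $\operatorname{tr}N\le m$, we have $k\ge\min(k(0),1/m)$, and so $t\to\infty$. If $\operatorname{tr}N(\infty)>0$, the logistic equation gives $k\to1/\operatorname{tr}N(\infty)$. This proves the lemma.

The initial scale affects only $k(0)$. Weight decay only replaces the constant $1$ in the equation for $k$ by a smaller constant. ∎

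**Proof of Lemma 2.** Since $H=R-N$, equation (18) gives
$$\dot H=-\tfrac12\{N+D_H,H\}.$$
The matrix $N+D_H$ is positive semidefinite. So $H$ evolves by congruence with contractions, and $\|H\|$ is nonincreasing.

By (17), $\dot{\bar P}=-\frac12\{R,\bar P\}+\bar PR\bar P$ would be the equation for a projection onto a subspace rescaled by $Z^{-1/2}$, and this is exactly $\bar P$. Indeed, substituting $P=I-\bar P$ in $-\dot P$ gives that expression. Hence
$$\frac d{dt}(1-\ell_i)\le\big(\|H\|-1/\tau_i\big)(1-\ell_i).$$
As long as the clock stays below $2\tau_i(t)$, the quantity $1-\ell_i$ decays at rate at least $1/(4\tau_i(t))$. The clock then gains at most $4\tau_i(t)(1-\ell_i(t))<\tau_i(t)$. So it stays below $2\tau_i(t)$ forever, and the bound follows. ∎

**Proof of Lemma 3.** We have $\ell_i=\max_{0\ne\chi\in\mathcal U}z_i\chi_i^2/\sum_jz_j\chi_j^2$. The vectors of $\mathcal U$ with $\chi_i=1$ form the set
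$$e_i+\sqrt{(1-\lambda_i)/\lambda_i}\,(\omega_i+\mathcal U_i).$$
Minimizing $\sum_{j\ne i}z_j\chi_j^2$ over this set gives the formula. ∎

**Proof of Lemma 4.** (a) By rotation invariance, the $k\times k$ corner of $\Pi$ has the law of $(X+X')^{-1/2}X(X+X')^{-1/2}$. Here $X$ and $X'$ are independent Wishart matrices with $m$ and $p-m$ degrees of freedom.

Write $X=m(I+E)$ and $X'=(p-m)(I+E')$. By (F2), $\|E\|+\|E'\|\le CL/\sqrt m$ outside an event of probability $O(e^{-cL^2})$. The corner is then
$$\gamma\big[I+(1-\gamma)(E-E')+O(L^2/m)\big].$$
Thus $\sigma_0g_i=E_{ii}-E'_{ii}+O(L^2/m)$. The $2k$ diagonal entries are independent centered and scaled chi-square variables, and $E_{ii}-E'_{ii}$ has variance $\sigma_0^2$. Now apply (F3).

(b) For a standard normal $G$, the density of $g_*(G-g_*)$ is $p^{-1}e^{-\eta-\eta^2/(2g_*^2)}$. Together with (a), this gives the first-moment bound. It also gives convergence of all factorial moments of the counts in finite unions of intervals bounded below. Poisson convergence follows.

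The bound on $\max|g_i|$ follows from Poisson convergence and a union bound for the lower tail. The remaining claims follow from Chebyshev's inequality and (a) with $k=2$, after truncating at $|g_i|\le L$.

(c) Each $\omega_i$ is uniform on the unit sphere of $e_i^\perp$. Apply (F1) to its coordinates and to its $\ell^4$ norm, and take a union bound. For a fixed unit vector $\chi$, (F1) also gives
$$\mathbb P\big(|\chi^T\Pi\chi-\gamma|>\gamma/L\big)\le2e^{-cm/L^2}.$$
A union bound over $1/4$-nets of the unit vectors with $k=\lfloor2m/L^{50}\rfloor$ nonzero entries involves at most $(9p)^k$ points. This proves the spectral claim.

(d) Fix $i$. Given $\Pi^{(i)}$, the vector $\omega_i$ is uniform on the unit sphere of $(\mathcal U_i\oplus\mathbb Re_i)^\perp$, which has dimension $p-m$. For $j,k\ne i$, whp,
$$\Pi_{jk}-\Pi^{(i)}_{jk}=(1-\lambda_i)\omega_{ij}\omega_{ik}=O(L/p),$$
$$\mathbb E[\omega_{ij}^2\mid\Pi^{(i)}]=\frac{1-\Pi^{(i)}_{jj}}{p-m}=\frac{1+O(p^{-c})}p.$$

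Let $f$ be one of the vectors $g$, $g^2$ or $p\omega_k^2$ with $k\ne i$. Then $\|f\|_\infty\le CL$. Define $\tilde f$ by the same formula with $\Pi^{(i)}$ in place of $\Pi$, and set $\tilde f_i=0$. The first display gives $|f_j-\tilde f_j|\le CL^2/\sqrt m$ for $j\ne i$.

The map $\omega\mapsto\sum_j\tilde f_j\omega_j^2$ is $2\|\tilde f\|_\infty$-Lipschitz on the sphere. Apply (F1) conditionally on $\Pi^{(i)}$, and take a union bound over $i$ and $f$. Since $\omega_{ii}=0$, we obtain $|(\Delta f)_i|\le p^{-c}$ whp.

This proves the first two bounds. It also gives, for $i\ne k$,
$$|(\Delta\Delta^T)_{ik}|=|(\Delta\omega_k^2)_i|\le p^{-1-c}.$$
The diagonal entries of $\Delta\Delta^T$ are at most $C/p$ by (c). Gershgorin's theorem now bounds $\|\Delta\|$.

Finally, the map $\omega\mapsto\|\Pi^{(i)}(\tilde g\omega)\|$ is $\|\tilde g\|_\infty$-Lipschitz. Its conditional mean square is at most $\sum_j\tilde g_j^2\Pi^{(i)}_{jj}/(p-m)\le C\gamma$. Apply (F1), and then replace $\tilde g$ by $g$. ∎

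## Appendix D. Technical Lemmas from Prior Works

**(F1) Concentration on the sphere** (Vershynin, 2018). If $\omega$ is uniform on the unit sphere of $\mathbb R^k$ and $h$ is $1$-Lipschitz, then $\mathbb P(|h(\omega)-\mathbb Eh|>u)\le2e^{-cku^2}$.

**(F2) Gaussian matrices** (Vershynin, 2018). For $k\ge l$, the singular values of a $k\times l$ standard Gaussian matrix lie in $\sqrt k\pm(\sqrt l+u)$ with probability at least $1-2e^{-cu^2}$.

**(F3) Quantile coupling** (Komlós–Major–Tusnády; see Mason and Zhou, 2012). A $\chi_k^2$ variable can be coupled to a standard normal $G$ so that $|\chi_k^2-k-\sqrt{2k}\,G|\le C(1+G^2)$ whenever $|G|\le c\sqrt k$.

**(F4) Kamke's comparison principle** (see Smith, 1995). Let $\Phi(s,u)$ be continuous and locally Lipschitz in $u$, with $\Phi_i$ nondecreasing in $u_j$ for $j\ne i$. Suppose $u'\le\Phi(s,u)$, $\tilde u'\ge\Phi(s,\tilde u)$ and $u(s_0)\le\tilde u(s_0)$, all coordinatewise. Then $u\le\tilde u$ for $s\ge s_0$.

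**(F5) Poisson–Dirichlet moments** (Ruelle, 1987; Pitman and Yor, 1997). If $q\sim\mathrm{PD}(\alpha,0)$, then $\mathbb E\|q\|^2=1-\alpha$ and $\mathbb E\|q\|^4=(1-\alpha)(3-2\alpha)/3$.
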